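# The Entire Weight-Sharing Path in Linear Work and Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Shakerinava et al. (2024) describe the proximal mapping of the weight-sharing penalty $\mathcal R$ on $\mathbb R^d$ by a system of sticky particles. They compute $\operatorname{prox}_{\alpha\mathcal R}(w)$ for one coefficient $\alpha$ with $O(d\log^2 d)$ work and $O(\log^3 d)$ depth. We compute all collision times of the system, and hence the proximal mapping for every $\alpha\ge0$ at once. For sorted weights, our deterministic algorithm has $O(d)$ work and $O(\log d)$ depth. With concurrent writes, its depth after the initial prefix sums is $O(\log\log d)$. Both bounds are optimal. The algorithm also computes the Delaunay triangulation of a convex polygon, improving the work and depth of the randomized algorithm of Berman and Lingas. Finally, we replace comparison sorting by integer sorting. This gives an exact $O(d)$-time algorithm for unsorted real weights whose range is at most $d^{O(1)}\alpha$.

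## 1 INTRODUCTION

Weight-sharing regularization encourages the parameters of a model to take few distinct values. Its penalty and proximal mapping are

$$\mathcal R(w)=\frac1{d-1}\sum_{i>j}|w_i-w_j|,\qquad \operatorname{prox}_{\alpha\mathcal R}(w)=\operatorname*{argmin}_{y}\Big(\alpha\mathcal R(y)+\frac12\|y-w\|_2^2\Big).$$

Shakerinava et al. (2024) show that $\operatorname{prox}_{\alpha\mathcal R}(w)$ is the state at time $\alpha$ of $d$ particles that move on a line and stick on contact. Their main algorithm finds this state in time $O(d\log^2 d/p+\log^3 d)$ on $p$ processors.

We ask for the whole motion of the particles, that is, for the *regularization path* $\alpha\mapsto\operatorname{prox}_{\alpha\mathcal R}(w)$. The path is determined by the $d-1$ times at which neighbouring particles collide. It gives, for instance, the least $\alpha$ that compresses $w$ to a prescribed number of distinct values.

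The difficulty is that every collision changes the predicted times of the adjacent ones, and these dependencies can have length $\Omega(d)$. We show that the whole path can nevertheless be computed within the best deterministic bounds known for a single $\alpha$.

### 1.1 Contributions

- **All collisions in optimal time.** Given the prefix sums of the sorted particles, we compute all collision times deterministically. The time is $O(d/p+\log d)$ with exclusive writes and $O(d/p+\log\log d)$ with concurrent writes. Masses and velocities may be arbitrary (Theorem 4.4). Both bounds are tight already for $\mathcal R$ (Proposition 4.6).

- **Convex polygons.** The same bounds hold for the Delaunay triangulation of a convex polygon (Corollary 4.7).

- **No comparison sorting.** For $\alpha\ge\alpha_0>0$, it suffices to sort integer keys obtained by rounding the weights, and the output is still exact (Theorem 5.1). When the range of $w$ is at most $d^{O(1)}\alpha_0$, the total sequential time drops from $O(d\log d)$ to $O(d)$. This is an improvement even for a single $\alpha$.

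### 1.2 Related Works

**One coefficient.** After sorting, $\operatorname{prox}_{\alpha\mathcal R}$ is an isotonic regression (Lin et al., 2019), and therefore a planar convex hull problem (Barlow et al., 1972). Hulls of sorted points can be found with linear work in depth $O(\log d)$ (Goodrich, 1987), or $O(\log\log d)$ with concurrent writes (Berkman et al., 1996). Improving the depth $O(\log^3 d)$ for one coefficient thus follows from known results, and we do not claim it as new. Raikova (2026) develops the hull approach for GPUs.

**Regularization paths.** The path of $\mathcal R$ is that of one-dimensional convex clustering. Existing algorithms perform the merges one after another (Hocking et al., 2011; Chiquet et al., 2017; Radchenko and Mukherjee, 2017). With a priority queue they take $O(d\log d)$ time, even on sorted input.

**Points in convex position.** The collision times are slopes of the facets of a three-dimensional hull whose points project onto a convex polygon (Section 3). Aggarwal et al. (1989) compute such hulls in linear sequential time, so the case $p=1$ of Theorem 4.4 also follows from their work. The closest parallel result we know is that of Berman and Lingas (1997) for the Voronoi diagram of a convex $n$-gon. Their algorithm is randomized, uses concurrent writes, and has $O(n\log\log n)$ work and $O(\log n)$ depth.

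**Techniques.** Our two passes over coarse versions of the input follow the pattern of Chazelle's (1991) triangulation algorithm. We use parametric search (Megiddo, 1983) and multiway tangent search (Atallah and Goodrich, 1988). The refinement step adapts the block decomposition that Berkman et al. (1993) use for nearest smaller values. In our setting, the values are not known in advance.

### 1.3 Outline

Section 2 gives a formula for the collision times, and Section 3 extends it to sets of points. Section 4 presents the algorithm, and Section 5 removes comparison sorting. Sections 6 and 7 discuss open questions and conclude. Appendix A states the machine models and the results we quote. Appendix B contains the proofs.

## 2 COLLISION TIMES OF $\mathcal R$

Consider $n$ particles with positions $x_1<\dots<x_n$, velocities $v_i$ and masses $m_i>0$. For $0\le j\le n$, *point $j$* is the triple of prefix sums

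$$M_j=\sum_{i\le j}m_i,\qquad X_j=\sum_{i\le j}m_ix_i,\qquad V_j=\sum_{i\le j}m_iv_i.$$

The position of particle $i$ at time $t\ge0$ is the slope over $[M_{i-1},M_i]$ of the lower convex hull of

$$\{(M_j,\;X_j+tV_j):0\le j\le n\}.\tag{1}$$

This is the classical description of sticky particles (Brenier and Grenier, 1998), and we take it as the definition. Particles $j$ and $j+1$ are apart exactly when point $j$ is a vertex of the hull. Their *collision time* $\tau_j$ is the first time at which it is not a vertex.

For $\mathcal R$, let $x$ be $w$ in sorted order and take

$$n=d,\qquad m_i=1,\qquad v_i=\frac{d+1-2i}{d-1},\qquad V_j=\frac{j(d-j)}{d-1}.\tag{2}$$

Then $\operatorname{prox}_{\alpha\mathcal R}(x)$ is the isotonic regression of $x+\alpha v$ (Lin et al., 2019). This equals the vector of slopes of (1) at $t=\alpha$ (Barlow et al., 1972). Tied weights cause no difficulty: we start from the strictly increasing positions $x-v$ and subtract $1$ from all collision times.

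For $i<j<k$, put

$$[Y]_{ijk}=\frac{Y_k-Y_j}{M_k-M_j}-\frac{Y_j-Y_i}{M_j-M_i},\qquad \theta(i,j,k)=\frac{[V]_{ijk}}{[X]_{ijk}}.$$

The denominator $[X]_{ijk}$ is positive. Point $j$ is a vertex at time $t>0$ if and only if $[X]_{ijk}+t[V]_{ijk}>0$ for all $i<j<k$. Equivalently,

$$-1/t<\theta_j:=\min_{i<j<k}\theta(i,j,k).\tag{3}$$

Thus $\tau_j=-1/\theta_j$ if $\theta_j<0$, and $\tau_j=\infty$ otherwise. Our task is to find a minimizing pair in (3) for every $j$.

**Example 2.1.** For $w=(0,1,4)$ we have $X=(0,0,1,5)$ and $V=(0,1,1,0)$. Then $\theta_1=\min\{-1,-3/5\}$ and $\theta_2=\min\{-1/3,-3/7\}$. The collisions occur at $\tau_1=1$ and $\tau_2=7/3$.

We may assume that **distinct triples have distinct values of $\theta$**. To arrange this, replace $V_i$ by $V_i+\xi^{i+1}$ for a sufficiently small $\xi>0$, treated symbolically (Edelsbrunner and Mücke, 1990). The value $\theta(i,j,k)$ gains exactly three nonzero terms, of degrees $i+1$, $j+1$ and $k+1$ in $\xi$. Two values can therefore be compared in constant time, and a perturbed minimizer in (3) is also an original minimizer. Our algorithm accesses the input only through such comparisons.

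## 3 COLLISIONS OF SITES

To work at a coarse scale, we treat a set of points as one object. Let $u\in\mathbb R$ play the role of $-1/t$. A *site* is a nonempty set $A$ of point indices, with the function

$$f_A(z)=\min_{i\in A}\,(V_i-uX_i-zM_i).$$

Write $A<B$ if $\max A<\min B$. In that case $f_A-f_B$ is continuous and piecewise linear with positive slopes. It has a unique zero $z_{AB}$, which depends continuously on $u$.

A *chain* is a sequence of sites $S_1<\dots<S_m$. A site is *alive* in the chain at $u$ if, for some $z$, its function is strictly smaller than those of all the other sites. For sites $A<B<C$, define

$$\theta(A,B,C)=\max_{j\in B}\ \min\{\theta(i,j,k): i<j<k,\ \ i,k\in A\cup B\cup C\}.\tag{4}$$

In a chain, put $\theta_1=\theta_m=\infty$, and put $\theta_j=\min_{i<j<k}\theta(S_i,S_j,S_k)$ for $1<j<m$.

**Lemma 3.1 (Thresholds).** Let $A<B<C$ be sites.

1. $u<\theta(A,B,C)\iff z_{AB}<z_{BC}\iff z_{AB}<z_{AC}$.
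2. At $u=\theta(A,B,C)$ we have $z_{AB}=z_{BC}$. Moreover, $\theta(A,B,C)=\theta(i,j,k)$ for some $i\in A$, $j\in B$, $k\in C$.
3. In any chain, $S_j$ is alive if and only if $u<\theta_j$.

By part 2, distinct triples of sites in a chain have distinct values. Each interior index $j$ therefore has a unique minimizing pair $(l_j,r_j)$. To *solve* a chain is to compute all these pairs and their values $\theta_j$. Problem (3) asks us to solve the chain of single points.

**Lemma 3.2 (Nearest survivors).** The indices $l_j$ and $r_j$ are the nearest ones to the left and right of $j$ whose values exceed $\theta_j$. At $u=\theta_j$, the functions of $S_{l_j},S_j,S_{r_j}$ agree at some $z^*$, and all other functions of the chain are strictly larger there.

For single points, this says that $(l_j,j,r_j)$ spans a lower facet of the convex hull of the points $(M_i,X_i,V_i)$.

Now cut a chain into consecutive *groups*, and write $\bar{\mathcal G}$ for the union of the sites in a group $\mathcal G$. These unions form the *coarse chain*. The *peak* of a group is its index with the largest $\theta_j$ in the original chain.

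**Lemma 3.3 (Witnesses).**

1. For any three groups $\mathcal A,\mathcal B,\mathcal C$, in this order, exactly one triple $(A,B,C)\in\mathcal A\times\mathcal B\times\mathcal C$ satisfies $\theta(A,B,C)=\theta(\bar{\mathcal A},\bar{\mathcal B},\bar{\mathcal C})$. We call it their *witness*.
2. If an interior group has peak $\pi$, the witness of its minimizing triple in the coarse chain is $(S_{l_\pi},S_\pi,S_{r_\pi})$.

## 4 ALGORITHMS FOR ALL COLLISIONS

Our subroutines access a chain only through an *oracle* that returns $\theta(A,B,C)$ for three of its sites. They proceed in *rounds* of two kinds:

- Each processor makes an oracle call or performs $O(1)$ ordinary operations with exclusive writes.
- Disjoint teams of processors find minima or maxima, using $q^2$ processors for $q$ keys.

A procedure is *constant-round* if its number of rounds is bounded independently of the input. Such procedures compose. If one uses $P$ processors and its oracle is implemented by another that uses $Q$, the result is constant-round with $O(PQ)$ processors.

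### 4.1 Witness Algorithm

Once each group has been solved on its own, a witness can be found by reading only a small part of the groups.

**Lemma 4.1 (Witness query).** Fix $0<\delta\le1$. A solved chain of at most $b$ sites can be preprocessed, or *indexed*, in constant rounds with $O(b^{1+\delta})$ processors. Given three groups of at most $b$ sites, each solved and indexed as a separate chain, their witness can be found in constant rounds with $O(b^\delta)$ processors.

In particular, witness queries provide an oracle for the coarse chain.

### 4.2 Refinement Algorithm

A solution of the coarse chain tells us which pairs of groups interact. There are only linearly many such pairs.

**Lemma 4.2 (Refinement).** Let a chain be cut into $g$ groups of at most $b$ sites. Suppose that the groups are solved and indexed, and that the coarse chain is solved. The original chain can then be solved using:

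1. at most $g$ parallel witness queries;
2. the parallel solution of at most $2g$ subchains, each consisting of two groups;
3. a constant number of further rounds with $O(b)$ processors per group.

Applying this lemma a constant number of times gives an algorithm with almost linear work.

**Proposition 4.3 (Constant rounds).** For every fixed $\varepsilon>0$, a chain of $m$ sites can be solved in constant rounds with $O(m^{1+\varepsilon})$ processors.

### 4.3 All Collisions Algorithm

To remove the factor $m^\varepsilon$, we run Proposition 4.3 on sites that contain many points. Put

$$s_0=1,\qquad s_1=2,\qquad s_{h+1}=s_h^{20}\quad(h\ge1),$$

and let $L=O(\log\log n)$ be the first level with $s_L>n$. The *cells* of level $h$ are the nonempty sets $[js_h,(j+1)s_h)\cap\{0,\dots,n\}$. They form a chain $\mathcal S_h$. The *children* of a cell are the cells of the level below that it contains.

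> **Algorithm 1: AllCollisions**
>
> 1. For $h=0,\dots,L-1$: solve and index the chain of children of every level-$(h+1)$ cell, in parallel.
> 2. For $h=L-1,\dots,0$: obtain the solution of $\mathcal S_h$ from that of $\mathcal S_{h+1}$ by Lemma 4.2.
>
> Solve all subchains by Proposition 4.3, and take $\varepsilon=\delta=1/80$.
>
> For $h\ge1$, answer an oracle call on level-$h$ cells by a witness query on their children. Answer the calls made by that query directly from (4).

The last instruction keeps the oracle from recursing, so each level takes a constant number of rounds. Evaluating (4) directly is affordable because a child is much smaller than its parent.

**Theorem 4.4 (All collisions).** Given the points $(M_j,X_j,V_j)$ of $n$ particles, Algorithm 1 deterministically computes all pairs $(l_j,r_j)$, and hence all collision times. With $p$ processors its running time is

$$O(n/p+\log n)\ \text{ on a CREW PRAM},\qquad O(n/p+\log\log n)\ \text{ on a common CRCW PRAM}.$$

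**Corollary 4.5 (Regularization path).** Sorted weights $w\in\mathbb R^d$ can be preprocessed in CREW time $O(d/p+\log d)$ to support the following queries.

1. For any $\alpha\ge0$, one processor finds any coordinate of $\operatorname{prox}_{\alpha\mathcal R}(w)$ in time $O(\log d)$.
2. For any $\alpha\ge0$, the whole vector is found in time $O(d/p+\log d)$.
3. For any $1\le K<d$, the least $\alpha$ giving at most $K$ distinct values is found in time $O(d/p+\log d)$.

**Proposition 4.6 (Optimality).** Computing the collision times from the prefix sums takes time $\Omega(\log d)$ on a CREW PRAM with any number of processors. It takes time $\Omega(\log\log d)$ on a deterministic CRCW PRAM with $O(d)$ processors. Both bounds hold for the masses and velocities (2).

**Corollary 4.7 (Convex polygons).** Given the vertices of a strictly convex $n$-gon in order, a Delaunay triangulation of them can be computed within the bounds of Theorem 4.4.

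*Table 1: Costs after sorting and prefix sums.*

| Method | Coefficients | Work | Depth |
|---|---|---|---|
| Shakerinava et al. (2024) | one | $O(d\log^2d)$ | $O(\log^3d)$ |
| Planar hull algorithms | one | $O(d)$ | $O(\log d)$ CREW, $O(\log\log d)$ CRCW |
| Successive merges | all | $O(d\log d)$ | sequential |
| Aggarwal et al. (1989), via Section 3 | all | $O(d)$ | sequential |
| **AllCollisions** | **all** | $O(d)$ | $O(\log d)$ CREW, $O(\log\log d)$ CRCW |

## 5 BUCKETING

Shakerinava et al. (2024) regard the cost of sorting as a limit on algorithms for $\operatorname{prox}_{\mathcal R}$. This is correct for machines with only arithmetic and comparisons. On well-separated weights, the $d!$ orderings give $d!$ different affine maps on open sets. Each leaf of a computation tree outputs one rational map, so the tree has depth $\Omega(d\log d)$.

The floor function avoids this limit. Weights within $2\alpha/(d-1)$ of each other undergo what Shakerinava et al. call imminent collisions, so their relative order is never needed.

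**Theorem 5.1 (Path without comparison sorting).** Let $w\in\mathbb R^d$ be unsorted, let $\alpha_0>0$, and put $\Lambda=(\max_iw_i-\min_iw_i)/\alpha_0$. After sorting the integer keys

$$\kappa_i=\Big\lfloor\frac{(d-1)(w_i-\min_jw_j)}{2\alpha_0}\Big\rfloor\in[0,d\Lambda/2],$$

the exact path for $\alpha\ge\alpha_0$ can be computed in CREW time $O(d/p+\log d)$. It supports queries 1 and 2 of Corollary 4.5 for these $\alpha$. Including the sort, the costs are as follows.

1. If $\Lambda\le d^{O(1)}$, the deterministic sequential time is $O(d)$.
2. If $\Lambda\le d^{O(1)}$, the deterministic time on an arbitrary CRCW PRAM is $O(d\log\log d/p+\log d)$.
3. If $\Lambda\le(\log d)^{O(1)}$, the time on a randomized CRCW PRAM is $O(d/p+\log d)$ with high probability.

## 6 FUTURE WORK

Our results are asymptotic and assume exact arithmetic. The constants in Algorithm 1 are very large, we have not implemented it, and we claim no speedup on current GPUs. Can the same bounds be reached with practical constants? The bucketing step is simple and can precede any existing solver that accepts masses.

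In the second pass, many subproblems may read the same cell. We leave open whether this pass can be implemented with exclusive reads in the same work and logarithmic depth.

## 7 CONCLUSION

The collision formula for points extends to sets of points, and three preprocessed sets can be compared in sublinear work. These two facts give the entire weight-sharing path in linear work and optimal depth after sorting. When the range of the weights is polynomially bounded relative to the coefficient, the sequential time is linear even for unsorted input.

## A BACKGROUND

A parallel random access machine (PRAM) has synchronous processors and a shared memory. Arithmetic and comparisons on reals cost one step, as do the usual operations on $O(\log n)$-bit integers. Only Section 5 applies the floor function to input data.

A CREW PRAM allows concurrent reads but no concurrent writes. A CRCW PRAM allows both. In the *common* variant, simultaneous writers must write the same value. In the *arbitrary* variant, one of them succeeds.

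The minimum of $q$ keys takes $O(1)$ common CRCW time with $q^2$ processors, by comparing all pairs. It takes $O(\log q)$ CREW time by a binary tree. A step of $P$ processors can be simulated by $p$ processors in time $O(P/p+1)$.

We use the following results on $n$ inputs.

- **Scans and selection.** Prefix sums and prefix maxima take CREW time $O(n/p+\log n)$. So does selecting the $K$th largest key (Han, 2007). Prefix sums of $O(\log n)$-bit integers take CRCW time $O(n/p+\log n/\log\log n)$ (Cole and Vishkin, 1989). For sorted integer weights of this size, that bound therefore covers the whole computation of the collision times.
- **Integer sorting.** Keys in $[0,n^{O(1)}]$ can be sorted in $O(n)$ sequential time by radix sort. They can also be sorted in deterministic arbitrary CRCW time $O(n\log\log n/p+\log n)$, using polynomial memory (Bhatt et al., 1991). Keys in $[0,n(\log n)^{O(1)}]$ can be sorted in CRCW time $O(n/p+\log n)$ with high probability (Rajasekaran and Reif, 1989).
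- **Lower bounds.** The OR of $n$ bits needs $\Omega(\log n)$ CREW steps with any number of processors (Cook et al., 1986). The maximum of $n$ unbounded integers needs $\Omega(\log\log n)$ deterministic CRCW steps with $n$ processors (Fich et al., 1985). Both results allow arbitrary local computation.

## B PROOFS

We use two elementary observations about a chain at a fixed $u$.

**(O1)** The site $S_j$ is the strict minimizer exactly on the open interval

$$\big(\max_{i<j}z_{S_iS_j},\ \min_{k>j}z_{S_jS_k}\big).$$

Ties between sites occur at only finitely many $z$. Hence the closures of the nonempty intervals cover the line, in the order of the chain. The intervals of consecutive alive sites $G,G^+$ meet at $z_{GG^+}$.

**(O2)** The union of a group is alive in the coarse chain if and only if one of its members is alive in the original chain. Indeed, an open interval on which the union is the strict minimizer contains a point without ties. The converse is immediate.

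### B.1 Proof of Lemma 3.1

**1.** For single points, $z_{jk}-z_{ij}=[V]_{ijk}-u[X]_{ijk}$. By (O1), a point $j\in B$ is alive among the points of $A\cup B\cup C$ exactly when $u$ is below the inner minimum in (4). By (O2), $B$ is therefore alive in $(A,B,C)$ exactly when $u<\theta(A,B,C)$. By (O1), this is equivalent to $z_{AB}<z_{BC}$.

The function $f_A-f_C$ is the sum of the strictly increasing functions $f_A-f_B$ and $f_B-f_C$. Its zero lies strictly between their zeros unless all three coincide. This gives the second equivalence.

**2.** Part 1 and continuity give $z_{AB}=z_{BC}$ at $u=\theta(A,B,C)$. At this common zero, choose points $i,j,k$ attaining $f_A,f_B,f_C$. Then $z_{ij}=z_{jk}$, so $u=\theta(i,j,k)$.

**3.** Combine (O1) with part 1. ∎

### B.2 Proof of Lemma 3.2

Write $l=l_j$ and $r=r_j$, and denote sites by their indices. At $u=\theta_j$, continuity gives $z_{ij}\le z_{jk}$ for all $i<j<k$. Lemma 3.1 gives $z_{lj}=z_{jr}=:z^*$. Thus $z_{ij}\le z^*\le z_{jk}$ for all such $i,k$, so the sites $l,j,r$ attain the minimum at $z^*$.

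No fourth site attains it. Otherwise, choosing a minimizing point in each of the four sites would give two distinct point triples with value $u$.

It follows that $l$ is the strict minimizer just to the left of $z^*$, and $r$ just to the right. Hence $\theta_l,\theta_r>\theta_j$. If $l<i<r$, then $f_l\le f_i$ on $(-\infty,z^*]$ and $f_r\le f_i$ on $[z^*,\infty)$. Such an $i$ is not alive, so $\theta_i\le\theta_j$. ∎

### B.3 Proof of Lemma 3.3

**1.** Consider the concatenation of the three groups. By (O2), $\theta(\bar{\mathcal A},\bar{\mathcal B},\bar{\mathcal C})$ is the largest value of a member of $\mathcal B$ in this chain. By Lemma 3.2, the minimizing pair of that member lies in $\mathcal A\times\mathcal C$. This gives a witness. It is unique because distinct triples have distinct values.

**2.** By (O2), the value of the group in the coarse chain is $\theta_\pi$. The witness and $(S_{l_\pi},S_\pi,S_{r_\pi})$ are triples of the original chain with this same value, so they are equal. ∎

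### B.4 Proof of Lemma 4.1

Let the groups be $\mathcal A,\mathcal B,\mathcal C$, and put $u^*=\theta(\bar{\mathcal A},\bar{\mathcal B},\bar{\mathcal C})$. We first decide whether a given $u$ satisfies $u<u^*$. Here "alive" refers to each group as a separate chain, and $G^+$ is the next alive site after $G$.

**The index.** Choose an integer $\varphi=\Theta(b^{\delta/8})$ with $\varphi\ge2$. Build a $\varphi$-ary tree of constant height over each group, storing the largest $\theta_j$ below each node. This takes constant rounds and $O(b\varphi)$ processors.

A prefix of a group is a union of $O(\varphi)$ subtrees. To find its last alive site, select the last subtree whose maximum exceeds $u$, and descend by the same rule. This takes constant rounds and $O(\varphi^2)$ processors. The next alive site after a given position is found symmetrically.

We can now search any monotone predicate on the alive sites. Extend it to every position by using the last alive site at or before that position. Such a site exists because the first site is always alive. Then perform a $\varphi$-ary search, which has a constant number of stages with $\varphi$ probes each.

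**Tangents.** Let a site $A$ precede a group $\mathcal G$, and put $\zeta=z_{A\bar{\mathcal G}}$. Let $G$ be an alive site other than the last. By (O1), $f_{\bar{\mathcal G}}=f_G$ at $z_{GG^+}$. Therefore

$$\zeta<z_{GG^+}\iff z_{AG}<z_{GG^+}\iff u<\theta(A,G,G^+).$$

This predicate is monotone in $G$. Let $T(A,\mathcal G)$ be the first alive site satisfying it, or the last site if none does. By (O1), this site attains $f_{\bar{\mathcal G}}$ at $\zeta$, so $z_{A,T(A,\mathcal G)}=\zeta$. Finding it uses $O(\varphi^3)$ processors.

**The bridge.** Now put $\zeta=z_{\bar{\mathcal A}\bar{\mathcal C}}$. For an alive $A\in\mathcal A$ other than the last, $f_{\bar{\mathcal A}}=f_{A^+}$ at $z_{AA^+}$. Therefore

$$z_{AA^+}<\zeta\iff z_{AA^+}<z_{A^+\bar{\mathcal C}}\iff u<\theta\big(A,A^+,T(A^+,\mathcal C)\big).$$

Let $A$ be the first alive site for which this fails, or the last site if it never fails. Finding it uses $O(\varphi^4)$ processors. The site $A$ attains $f_{\bar{\mathcal A}}$ at $\zeta$. Hence $C=T(A,\mathcal C)$ attains $f_{\bar{\mathcal C}}$ at $\zeta$, and $z_{AC}=\zeta$.

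**The decision.** Put $B=T(A,\mathcal B)$. By Lemma 3.1,

$$u<u^*\iff z_{\bar{\mathcal A}\bar{\mathcal B}}<\zeta\iff f_{\bar{\mathcal B}}(\zeta)<f_A(\zeta)\iff z_{AB}<z_{AC}\iff u<\theta(A,B,C).$$

We thus have a constant-round test with $O(\varphi^4)$ processors, valid for every real $u$. It uses $u$ only in comparisons of the form $u<\vartheta$, where $\vartheta$ is a stored value or an oracle answer.

**Parametric search.** Simulate the test at a value $u$ just below $u^*$. There are finitely many possible $\vartheta$. For $u$ close enough to $u^*$, the comparison $u<\vartheta$ therefore holds exactly when $\vartheta<u^*$ fails. We resolve it by running the test at $\vartheta$; the case $\vartheta=\infty$ is trivial. Resolving all comparisons of a round in parallel gives a constant-round simulation with $O(\varphi^8)=O(b^\delta)$ processors.

It remains to show that the simulation finds the witness $(A^*,B^*,C^*)$. By Section B.3 and Lemma 3.2, at $u^*$ these three sites tie at some $z^*$, strictly below all other sites of the three groups. Near $(u^*,z^*)$, they are thus the unique minimizers in their respective groups.

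The sites $A$ and $C$ found by the test are minimizers of their groups at $z_{\bar{\mathcal A}\bar{\mathcal C}}$, which tends to $z^*$ as $u\to u^*$. So $A=A^*$ and $C=C^*$. Likewise, $B$ is a minimizer of its group at $z_{A^*\bar{\mathcal B}}$, which also tends to $z^*$. So $B=B^*$. ∎

### B.5 Proof of Lemma 4.2

The case $g=1$ is trivial, so let $g\ge2$. Number the sites $1,\dots,m$. All values $\theta_j$ below refer to the original chain. Let $\pi_\beta$ be the peak of group $\beta$, so that $\pi_1=1$ and $\pi_g=m$. By Lemma 3.3, one witness query per interior group gives its peak, together with the peak's value and minimizing pair.

**The collision tree.** For the analysis, define a binary tree with root $(1,m)$. A node $(i,k)$ with $k>i+1$ is *split* by the index $j$ of largest value with $i<j<k$. Its children are $(i,j)$ and $(j,k)$. By induction, both ends of a node have larger values than all indices inside it. Lemma 3.2 then gives $(l_j,r_j)=(i,k)$. Every interior index splits exactly one node.

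Call a node *long* if its ends lie in different groups, and *short* otherwise. Ancestors of long nodes are long. A long node has no long child exactly when it is a leaf. It has two long children exactly when it is split by the peak of an interior group.

Call the long nodes of these two kinds *bottom nodes*. They are the $g-1$ leaves at group boundaries and the $g-2$ nodes $(l_\pi,r_\pi)$ of interior peaks. All of them are known.

**Paths.** From any long node, following unique long children leads to a bottom node. This partitions the long nodes into $2g-3$ paths. Along one path the ends stay in the same two groups $\beta<\gamma$, since the other child at each step is short.

The top of the path is either the root or a child of a node split by a peak. There are three possibilities:

- The top is $(\pi_\beta,r_{\pi_\beta})$, in which case $\theta_{\pi_\beta}<\theta_{\pi_\gamma}$.
- The top is $(l_{\pi_\gamma},\pi_\gamma)$, in which case $\theta_{\pi_\gamma}<\theta_{\pi_\beta}$.
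- The top is the root, in which case both values are infinite.

Comparing the two peak values therefore determines the top $(i',k')$ from the bottom $(i,k)$ in constant time.

**Subproblems.** Assign to this path the indices in $(i',i]\cup[k,k')$. These are exactly the indices that split a non-bottom node of the path or a node in a short subtree hanging from it. Each interior index that is not a peak is assigned to exactly one path, namely the path containing the lowest long node at or above the node it splits.

For an assigned index $j$, both $l_j$ and $r_j$ lie in $[i',i]\cup[k,k']$, and hence in group $\beta$ or $\gamma$. In the subchain formed by these two groups, $j$ minimizes over a subset of its original pairs that contains $(l_j,r_j)$. Its minimizing pair is therefore unchanged.

We solve this subchain for every path and copy out the answers for the assigned indices. No two paths write to the same index. ∎

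### B.6 Proof of Proposition 4.3

For each $j$, we can minimize over all $O(m^2)$ pairs using $O(m^4)$ processors. This brute-force method proves the claim for $\varepsilon=4$.

Suppose the claim holds for some $\varepsilon\le4$. Cut the chain into $g=O(m^{0.1})$ groups of at most $b=\Theta(m^{0.9})$ sites, and put $\delta=\min\{\varepsilon,1/2\}$. Then proceed as follows.

1. Solve and index the groups. This uses $O(gb^{1+\varepsilon})=O(m^{1+0.9\varepsilon})$ processors.
2. Solve the coarse chain by brute force, with Lemma 4.1 as its oracle. This uses $O(g^5b^{1/2})=O(m^{0.95})$ processors.
3. Apply Lemma 4.2, solving the subchains by the hypothesis. This uses $O(m^{1+0.9\varepsilon})$ processors.

All three steps are constant-round, so the claim holds for $0.9\varepsilon$. A constant number of repetitions reaches any fixed positive exponent. ∎

### B.7 Proof of Theorem 4.4

**Correctness.** Iteration $h$ of the first pass uses the oracle on level-$h$ cells. For $h\ge1$, this needs only the indices built in iteration $h-1$. The chain $\mathcal S_L$ has one site, so it is already solved. By Lemma 4.2, the second pass solves each $\mathcal S_h$ in turn. The solution of $\mathcal S_0$ gives the collision times through (3).

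**Cost of the oracle.** At level $0$, a call takes constant time. Let $h\ge1$. A witness query on the children of three level-$h$ cells uses $O(s_h^{1/80})$ processors. Each of its oracle calls evaluates (4) on three cells of at most $s_{h-1}$ points. This takes constant rounds and $O(s_{h-1}^5)=O(s_h^{1/4})$ processors. Hence a level-$h$ call uses $O(s_h^{1/2})$ processors, and its number of rounds is bounded independently of $h$.

**Cost of a level.** Let $h<L$. Since $s_h\le n$, there are $N_h\le2n/s_h$ cells of level $h$. They form $g_h=\lceil N_h/b_h\rceil$ groups of at most

$$b_h=\min\{s_{h+1}/s_h,\;N_h\}\le2s_h^{19}$$

sites, and $g_hb_h\le2N_h$. In either pass, iteration $h$ consists of $O(g_h)$ tasks on $O(b_h)$ sites each. By Lemmas 4.1 and 4.2 and Proposition 4.3, it takes constant rounds, and its number of processors is

$$O\big(g_h\,b_h^{1+1/80}\,s_h^{1/2}\big)=O\big(N_h\,s_h^{3/4}\big)=O\big(n\,s_h^{-1/4}\big).$$

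**Processor allocation.** Each task receives a team of its worst-case size, so processors find their roles by index arithmetic. Each level needs a constant number of integer parameters, such as group sizes and fan-outs. Those specified only up to a constant factor can be taken to be powers of two. Repeated squaring computes all parameters in advance, with $O(\log\log n)$ depth and $O((\log\log n)^2)$ work.

**Total time.** On a common CRCW PRAM, a round takes $O(1)$ parallel steps. The total time is

$$\sum_{h<L}O\big(n\,s_h^{-1/4}/p+1\big)=O(n/p+\log\log n).$$

On a CREW PRAM, only minima and maxima take longer. In iteration $h$, each is taken within one task and involves $(2s_h)^{O(1)}$ keys. The total time is therefore

$$\sum_{h<L}O\Big(\big(n\,s_h^{-1/4}/p+1\big)\log(2s_h)\Big)=O(n/p+\log n).$$

Here we used that $\sum_hs_h^{-1/4}\log(2s_h)$ converges, and that $\log s_h$ grows geometrically up to $\log s_{L-1}\le\log n$. ∎

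### B.8 Proof of Corollary 4.5

Compute the prefix sums, apply Theorem 4.4, and build a binary tree of maxima over the collision times. Put $\tau_0=\tau_d=\infty$. The vertices of (1) at time $\alpha$ are the indices $j$ with $\tau_j>\alpha$. If $j<i\le k$ for consecutive vertices $j,k$, then

$$\operatorname{prox}_{\alpha\mathcal R}(w)_i=\frac{X_k-X_j+\alpha(V_k-V_j)}{k-j}.$$

The tree finds $j$ and $k$ for one $i$ in time $O(\log d)$. Two scans find them for all $i$.

The number of distinct values at time $\alpha$ is $1+|\{0<j<d:\tau_j>\alpha\}|$. The answer to query 3 is thus the $K$th largest of $\tau_1,\dots,\tau_{d-1}$, which we find by parallel selection. ∎

### B.9 Proof of Proposition 4.6

Given nonnegative integers $a_1,\dots,a_{d-1}$, take $V$ from (2) and put

$$c_j=1+\frac{a_j}{d^2(a_j+1)},\qquad X_j=-c_jV_j,\qquad X_0=X_d=0.$$

The second differences of $-V$ equal $2/(d-1)$. Those of $X+V$ have absolute value at most $1/(2(d-1))$. So $X$ is the sequence of prefix sums of strictly increasing weights. At time $t$, an interior point $j$ has height $(t-c_j)V_j$, and both end points have height $0$.

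Let $c=\max_jc_j$. We claim that $\tau_j=c_j$ if and only if $c_j=c$.

Suppose $c_j=c$. For $t<c$, all points lie on or above the strictly convex sequence $(t-c)V_i$. Point $j$ lies on it, so it is a vertex. At $t=c$ the lower hull is flat. Thus $\tau_j=c_j$.

Suppose $c_j<c$. At $t=c_j$, point $j$ has height $0$ and some other point has negative height. So point $j$ is strictly above the hull, and the same holds slightly earlier. Thus $\tau_j<c_j$.

The collision times therefore give $\max_ja_j$ in $O(1)$ further CRCW steps. If $a_1=0$ and the other inputs are bits, the single test $\tau_1<c_1$ gives their OR. Both lower bounds now follow from Appendix A. ∎

### B.10 Proof of Corollary 4.7

For convenience, label the vertices $q_0,\dots,q_n$, and put $H_i=\|q_i\|_2^2$. A triangulation is Delaunay when each of its triangles lifts into a lower face of the convex hull of the points $(q_i,H_i)$.

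Choose a point $o$ just outside the edge $q_nq_0$ such that $o,q_0,\dots,q_n$ is strictly convex. This takes constant time, since only the two adjacent edges restrict the choice. Take affine coordinates $(a,b)$ with origin $o$ in which $q_0=(-1,1)$ and $q_n=(1,1)$. Then $b_i\ge1$ for all $i$. Put

$$(M_i,X_i,V_i)=(a_i/b_i,\ 1/b_i,\ H_i/b_i).$$

The $M_i$ increase, because the vertices occur in angular order around $o$. The projective map preserves convexity on $b>0$, and $X_i<X_0=X_n$ for interior $i$. Hence the points $(M_i,X_i)$ form a strictly convex lower chain. After a translation, they are a valid input for Theorem 4.4.

For any reals $u,z,c$,

$$V_i-uX_i-zM_i-c=(H_i-u-za_i-cb_i)/b_i.$$

The two point sets therefore have the same lower faces. By Lemma 3.2, each triple $(l_j,j,r_j)$ lies in a lower face, and this persists as the perturbation $\xi$ tends to $0$. The collision tree of Section B.5 shows that these triples triangulate the polygon. ∎

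### B.11 Proof of Theorem 5.1

A *bucket* is a maximal set of weights with the same key. After sorting the keys, use scans to compute the number $M_j$ and the sum $X_j$ of the weights in the first $j$ nonempty buckets. Put $V_j=M_j(d-M_j)/(d-1)$.

The key is a nondecreasing function of the weight. The triples $(M_j,X_j,V_j)$ are therefore exactly the points of the fully sorted system (2) at the bucket boundaries.

Any other point $i$ of that system separates two weights $x_i\le x_{i+1}$ in one bucket. These differ by less than $2\alpha_0/(d-1)$. For $\alpha\ge\alpha_0$,

$$(x_{i+1}+\alpha v_{i+1})-(x_i+\alpha v_i)=x_{i+1}-x_i-\frac{2\alpha}{d-1}<0.$$

So point $i$ is not a vertex of (1). Deleting all such points leaves the hull unchanged for every $\alpha\ge\alpha_0$.

The bucket means are strictly increasing, so Theorem 4.4 applies to the remaining points. Queries are answered as in Section B.8, with denominator $M_k-M_j$, and every weight receives the position of its bucket. The three total costs follow from the integer sorting bounds in Appendix A. ∎
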